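# The Exact Price of One Learning Rate per Coordinate

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of not knowing the distance to the solution in convex Lipschitz optimization with an exact first-order oracle. Prodigy pays a factor of $\sqrt{\log(D/d_0)}$ for starting from an estimate $d_0$ of the distance $D$. The accompanying lower bound covers only a restricted class of algorithms, and only their first $\log(D/d_0)$ steps. We prove that, for guarantees that adapt to the distance in each coordinate, this factor is necessary for every algorithm and every number of steps $n$, and we find its sharp constant. This follows from an exact characterization: a coordinate-separable error bound is achievable in every dimension with $n$ queries if and only if it is an achievable average regret bound for $n+1$ rounds of one-dimensional online learning. If the gradient scales of the coordinates are also unknown, no algorithm improves on the trivial bound by more than a constant factor until $n$ nearly reaches the dimension.

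## 1 Introduction

Different parameters of a model often need different learning rates, because they must travel different distances. Methods such as D-Adaptation (Defazio and Mishchenko, 2023), DoG (Ivgi et al., 2023) and Prodigy (Mishchenko and Defazio, 2023) replace tuning by an estimate of one distance. Prodigy is motivated in part by problems in which many agents each run an optimizer. There, every agent has a distance of its own.

Consider the problem
$$\min_{x\in\mathbb R^p}f(x),$$
where $f$ is convex and its subgradients satisfy $\|g\|_\infty\le G$. We place the initial point at the origin and write coordinates as superscripts. For a minimizer $x_*$, let $D_j=|x_*^j|$ and $D_\infty=\max_jD_j$. For coordinate-wise Prodigy, Mishchenko and Defazio (2023, Appendix A.5) obtain
$$f(\hat x)-f_*=\mathcal O\left(pGD_\infty\sqrt{\frac{\log(2D_\infty/d_0)}{n}}\right).\tag{1}$$
They also give a lower bound with a square-root logarithm for *exponentially bounded* algorithms, whose $k$-th iterate has norm at most $2^kd_0$. It applies for $n$ up to about $\log(D/d_0)$, and they ask for a lower bound for larger $n$.

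There are three natural ways to improve (1), and each is possible on its own.

1. The logarithm can be reduced to a double logarithm by bisection (Carmon and Hinder, 2022). So (1) has no matching lower bound over all algorithms.
2. The term $pD_\infty$ can be replaced by $\sum_j(D_j+d_0)$, by running a coin-betting method in each coordinate.
3. The constant $G$ can be replaced by the average of the coordinate-wise gradient bounds $G_j$, by using AdaGrad (Duchi et al., 2011) with a grid search over $D_\infty$.

We show that the second improvement cannot be combined with either of the others.

### Contributions

- We determine all achievable guarantees of the form $G\sum_j\psi(x_*^j)$, with no loss in constants (Theorem 1). Function values, randomization and coordination between coordinates do not enlarge this set.
- We deduce that the best coefficient in front of $G\sum_j(D_j+d_0)$ is asymptotic to $\sqrt{2\ln(D/d_0)/n}$. A lower bound of this order holds with high probability in dimension nearly linear in $n$ (Corollary 1 and Theorem 2).
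- We prove that adapting to the products $G_jD_j$ is impossible in high dimension (Theorem 3).
- We extend the equivalence with online learning to blocks with any norm, for deterministic algorithms and up to a factor of 2 (Theorem 4).
- For agents that cannot communicate, we derive exponential boundedness of the output from a weak safety requirement (Theorem 5).

## 2 Lower-Bound Approach

**Assumption 1.** The function $f:\mathbb R^p\to\mathbb R$ is convex, and every subgradient satisfies $|g^j|\le G_j\le G$. Unless stated otherwise, $G_j=G$.

An algorithm makes $n\ge1$ adaptive queries $x_1,\dots,x_n$ anywhere in $\mathbb R^p$. At each query it receives $f(x_k)$ and some $g_k\in\partial f(x_k)$. It then returns any point $\hat x$. It may be randomized, and it knows $n$, $p$ and $G$. Its guarantees must hold however the subgradients are selected.

**Definition 1.** A *profile* is a function $\psi:\mathbb R\to[0,\infty]$ that is finite somewhere. It is *achievable with $n$ queries* if, for every $p$, some algorithm satisfies
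$$\mathbb E f(\hat x)-f_*\le G\sum_{j=1}^p\psi(x_*^j)$$
for every $f$ that obeys Assumption 1 and has a unique minimizer $x_*$.

Lower bounds in online learning show the learner random signs and choose the comparator afterwards. Two things prevent us from doing this with a fixed convex function of one variable. First, its derivative is monotone, so the signs cannot be random. Second, the comparator must do well against every gradient, whereas regret only involves their average.

Both obstacles disappear when there are many coordinates. Take a random matrix with $N$ rows and $p$ columns, and use the rows as the linear pieces of $f$. A query reveals one row, which gives each coordinate one sample from its column. Choose each coordinate of the solution as a *symmetric* function of its column. All rows then have the same expected inner product with the solution, so their maximum is close to their average.

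To make this precise, fix $N>n$, $B\ge1$, $R>0$ and a symmetric function $\phi:\{-1,B\}^N\to[-R,R]$. Let the entries $\xi_k^j$ be independent, equal to $B$ with probability $1/(B+1)$ and to $-1$ otherwise. They have mean $0$ and variance $B$. Set
$$u^j=\phi(\xi_1^j,\dots,\xi_N^j),\qquad \Delta=-\mathbb E[\xi_k^ju^j].$$
By symmetry, $\Delta$ depends on neither $k$ nor $j$. Suppose $0<\epsilon<\Delta/3$. Write $[t]$ for $t$ clipped to $[-R,R]$, and define
$$h_k(x)=\sum_{j=1}^p\Big(\xi_k^j[x^j]+|\xi_k^j|\,(|x^j|-R)_+\Big),\qquad h=\max_{k\le N}h_k,$$
$$f(x)=\max\Big\{h(x),\ h(u)+\frac{\epsilon}{2R}\|x-u\|_1\Big\}.\tag{2}$$
The clipping stops an algorithm from profiting by moving a few lucky coordinates very far.

**Lemma 1.** The function (2) satisfies Assumption 1 with $G_j=\max_k|\xi_k^j|$, and $u$ is its unique minimizer. Let $\ell=\epsilon^2p/(4BR^2)$. There is a selection of subgradients for which every $n$-query algorithm has
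$$f(\hat x)-f_*\ge p(\Delta-2\epsilon)$$
with probability at least $1-N^{n+1}e^{-(N-n)\ell}-Ne^{-\ell}$.

All proofs are in the appendix. With $B=1$ and $N=n+1$, the lemma exactly matches a classical betting strategy (Cover, 1965; McMahan and Abernethy, 2013). Let $S_m$ be a sum of $m$ independent uniform signs, and put
$$Z=\frac{S_{n+1}}{n+1},\qquad \psi^*(z)=\sup_u\,\big(zu-\psi(u)\big).$$

> **Algorithm 1** (Coordinate-wise betting)
>
> 1. **Input:** a profile $\psi$, bounds $G_j>0$, and $N=n+1$. Set $s_0=0$ and $V_k(s)=N\,\mathbb E\,\psi^*\big(-(s+S_{N-k})/N\big)$.
> 2. For $k=1,\dots,N$, set $x_k^j=\frac12\big(V_k(s_{k-1}^j-1)-V_k(s_{k-1}^j+1)\big)$ for each $j$. If $k\le n$, query $g_k\in\partial f(x_k)$ and set $s_k^j=s_{k-1}^j+g_k^j/G_j$.
> 3. Return $\hat x=\frac1N\sum_{k=1}^Nx_k$.

**Theorem 1.** A profile $\psi$ is achievable with $n$ queries if and only if
$$\mathbb E\,\psi^*(Z)\le0.\tag{3}$$
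If (3) holds, Algorithm 1 satisfies $f(\hat x)-f(u)\le\sum_jG_j\psi(u^j)$ for every $u$. If (3) fails, there are $\gamma>0$ and a distribution of instances in each dimension such that every algorithm has
$$f(\hat x)-f_*\ge G\sum_j\psi(x_*^j)+\gamma Gp$$
with probability tending to one as $p\to\infty$.

Condition (3) is the known criterion for $\psi$ to be an achievable average regret bound over $n+1$ rounds. The new part of the theorem is that it remains necessary for a fixed function with an exact oracle.

## 3 Lower Complexity Bounds for Unrestricted Algorithms

Fix $D\ge d_0>0$ and let $\rho=D/d_0$. Define $c_n(\rho)$ as the least $c$ for which $n$ queries can guarantee, in every dimension,
$$\mathbb Ef(\hat x)-f_*\le c\,G\sum_{j=1}^p(D_j+d_0)\qquad\text{whenever }D_\infty\le D.$$
The algorithm is given both $d_0$ and $D$.

**Corollary 1.** The number $c_n(\rho)$ is the unique solution of
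$$\rho\,\mathbb E(|Z|-c)_+=c.\tag{4}$$
For all $n\ge1$ and $\rho\ge1$,
$$\frac1{18}\min\left\{1,\sqrt{\frac{\ln(2\rho)}n}\right\}\le c_n(\rho)\le\min\left\{1,\sqrt{\frac{2\ln(2\rho)}{n+1}}\right\},\qquad c_n(\rho)\ge\frac{\rho}{\rho+2^n}.$$
If $\rho\to\infty$ and $\ln\rho=o(n)$, then $c_n(\rho)=(1+o(1))\sqrt{2\ln\rho/n}$.

For $n\le\log_2\rho$ the coefficient is at least $1/2$. This is the regime treated by Mishchenko and Defazio, but here the growth of the iterates is unrestricted.

For comparison, suppose each $D_j$ is known. Algorithm 1 can then use the constant profile $D_j\mathbb E|Z|$ on $[-D_j,D_j]$ in coordinate $j$. Since $\mathbb E|Z|\sim\sqrt{2/(\pi n)}$, not knowing the distances costs a factor asymptotic to $\sqrt{\pi\ln\rho}$. Knowledge of the upper bound $D$ affects only the constant, because the profile
$$\psi(u)=2(|u|+d_0)\sqrt{\frac{\ln(e+|u|/d_0)}{n+1}}\tag{5}$$
also satisfies (3).

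Taking $N=2n$ in Lemma 1 gives up the sharp constant and yields a small dimension. In the next two theorems, $C$ is an absolute constant and $\delta\in(0,1)$.

**Theorem 2.** Suppose $p\ge C\rho^2n\ln(2n/\delta)$. There is a distribution of instances with $D_\infty\le D$ on which every $n$-query algorithm satisfies, with probability at least $1-\delta$,
$$f(\hat x)-f_*\ge\frac G{60}\min\left\{1,\sqrt{\frac{\ln(2\rho)}n}\right\}\sum_{j=1}^p(D_j+d_0).$$

Here $D$ and the distribution are fixed before the algorithm is chosen, and $n$ is unrelated to $\rho$. For fixed $\rho$, the dimension is optimal up to logarithms, since cutting-plane methods beat this bound once $n\gg p\ln(2\rho n)$.

The situation is worse if the algorithm must also adapt to the gradient scale of each coordinate.

**Theorem 3.** Suppose $p\ge Cn\ln(2n/\delta)$. There is a distribution of instances with $D_\infty\le2nd_0$ and coordinate-wise Lipschitz constants $G_j\le G$ with the following property. Every $n$-query algorithm that is given $G$, but not the $G_j$, satisfies
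$$f(\hat x)-f_*\ge\frac1{16}\sum_{j=1}^pG_j(D_j+d_0)$$
with probability at least $1-\delta$.

Returning the initial point already guarantees error $\sum_jG_jD_j$. Knowing either all the $G_j$ or all the $D_j$ gives a rate of $n^{-1/2}$ up to logarithms. With neither, there is no dimension-free rate.

Online-to-batch conversion turns regret upper bounds into optimization upper bounds, but it does not transfer regret lower bounds. Theorem 1 supplies that direction for coordinates, and the next result does so for blocks, such as the layers of a network. Fix any norm on $\mathbb R^q$. Consider convex functions on $(\mathbb R^q)^m$ with $|f(x)-f(y)|\le G\sum_j\|x^j-y^j\|$, and profiles $\psi:\mathbb R^q\to[0,\infty]$.

**Theorem 4.** Suppose deterministic $n$-query algorithms achieve $\psi$ for every number of blocks $m$. Then some online algorithm in $\mathbb R^q$ guarantees
$$\frac1{n+1}\sum_{k=1}^{n+1}\langle g_k,x_k-u\rangle\le2\psi(u)$$
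for every $u$ and every sequence with $\|g_k\|_*\le1$.

Conversely, running such an online algorithm in each block and averaging its iterates achieves $2\psi$.

## 4 Related Work

The square-root logarithm is known to be necessary for *regret* (Streeter and McMahan, 2012). Matching algorithms include those of McMahan and Orabona (2014) and Zhang et al. (2022), the latter with the optimal leading constant. Orabona and Tommasi (2017) apply betting coordinate-wise, and Grand-Clément et al. (2026) give a recent unified treatment. Algorithm 1 and criterion (3) come from Cover (1965) and McMahan and Abernethy (2013). The duality between regret and martingales used for Theorem 4 is also standard (Abernethy et al., 2009; Foster et al., 2015).

The closest optimization lower bounds concern *stochastic* oracles. Carmon and Hinder (2024) show that an unknown distance costs $\Omega(\sqrt{\log\rho})$ in expectation, while the cost at a fixed confidence level is only doubly logarithmic. Rare large gradients rule out joint adaptation to distance and gradient scale, both online (Cutkosky and Boahen, 2017) and under noise (Attia and Koren, 2024; Carmon and Hinder, 2024; Khaled and Jin, 2024). Theorem 3 borrows this idea of rare gradients. Our oracle has no noise, and our bounds hold with probability close to one. To our knowledge, the factor $\sqrt{\log\rho}$ had not been shown necessary for an exact oracle beyond $n\approx\log\rho$.

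Maxima of linear functions have been the standard hard instances since Nemirovski and Yudin (1983). Braun et al. (2017) treat randomized algorithms, Diakonikolas and Guzmán (2019) use random sign vectors as the pieces, and Bullins et al. (2026) study mismatched norms. These works assume a known radius. In $\ell_1$ geometry the classical lower bound has order $n^{-1/2}$ with no logarithm, so it does not imply ours. Taking $\rho$ to be a small power of $p$ in Theorem 2 also shows that mirror descent's factor $\sqrt{\log p}$ is needed in high dimension; we claim no priority for this by-product.

Binomial tails of random matrices give related logarithms for boosting (Freund, 1995) and Dantzig–Wolfe methods (Klein and Young, 2015), where the output is assembled from the oracle's answers. The rounding step in Theorem 4 is the argument of Beck and Fiala (1981).

## 5 Deriving Exponential Boundedness

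We now let each coordinate belong to an agent who sees only its own partial subgradients. A *local rule* is a sequence of maps $A_k:[-1,1]^{k-1}\to\mathbb R$ for $k\le n+1$. Agent $j$ knows its bound $G_j$ and plays
$$x_k^j=A_k(g_1^j/G_j,\dots,g_{k-1}^j/G_j).$$
The output is $\hat x=x_{n+1}$. Algorithm 1 is a local rule, with its final average as $A_{n+1}$.

Call a rule *safe* if $f(\hat x)-f_*\le d_0\sum_jG_j$ whenever the initial point is already optimal. Safety follows from any guarantee of the form $c\,(D_\infty+d_0)\sum_jG_j$ with $c\le1$, so it does not ask for coordinate-wise adaptation.

**Theorem 5.**

(a) If $\psi$ violates (3), then every local rule has $f(\hat x)-f_*>\sum_jG_j\psi(x_*^j)$ on some problem with at most $(n+2)^2$ agents.

(b) Suppose a local rule is safe on problems with $n+1$ agents. Then for all $\mu\in(0,1)$ and all numbers $g_1,\dots,g_n\in[-\mu,\mu]$,
$$|A_{n+1}(g_1,\dots,g_n)|\le\frac{d_0}{\mu}\left(\frac{1+\mu}{1-\mu}\right)^n.$$

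Part (a) removes the dependence of the dimension on $\rho$. With $\mu=1/3$, part (b) bounds the output by $3\cdot2^nd_0$, which has the form that Mishchenko and Defazio assume. In particular, a safe rule needs $n\ge\log_2(D/(6d_0))$ steps to halve the error on $\frac G3|x-D|$, even when it runs alone.

## 6 Conclusion

For bounds that add up over coordinates, deterministic convex optimization in high dimension is exactly as hard as online learning. The logarithm in Prodigy's guarantee can be traded for adaptation to individual distances, but no algorithm obtains both improvements. We have not determined the exact dimension at which the logarithm appears. We also leave open whether local rules must pay it for large $n$ when they are judged by $D_\infty$ alone.

## References

- J. Abernethy, A. Agarwal, P. Bartlett and A. Rakhlin. A stochastic view of optimal regret through minimax duality. *COLT*, 2009.
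- A. Attia and T. Koren. How free is parameter-free stochastic optimization? *ICML*, 2024.
- J. Beck and T. Fiala. "Integer-making" theorems. *Discrete Applied Mathematics*, 1981.
- G. Braun, C. Guzmán and S. Pokutta. Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory. *IEEE Transactions on Information Theory*, 2017.
- B. Bullins, C. Guzmán, D. Martínez-Rubio and M. Molina. The first-order oracle complexity of Lipschitz convex optimization in nondual settings. arXiv:2609.20687, 2026.
- Y. Carmon and O. Hinder. Making SGD parameter-free. *COLT*, 2022.
- Y. Carmon and O. Hinder. The price of adaptivity in stochastic convex optimization. *COLT*, 2024.
- T. Cover. Behavior of sequential predictors of binary sequences. *Fourth Prague Conference on Information Theory*, 1965.
- A. Cutkosky and K. Boahen. Online learning without prior information. *COLT*, 2017.
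- A. Defazio and K. Mishchenko. Learning-rate-free learning by D-Adaptation. *ICML*, 2023.
- A. Dembo and O. Zeitouni. *Large Deviations Techniques and Applications*. Springer, 1998.
- J. Diakonikolas and C. Guzmán. Lower bounds for parallel and randomized convex optimization. *COLT*, 2019.
- J. Duchi, E. Hazan and Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. *JMLR*, 2011.
- D. Foster, A. Rakhlin and K. Sridharan. Adaptive online learning. *NeurIPS*, 2015.
- Y. Freund. Boosting a weak learning algorithm by majority. *Information and Computation*, 1995.
- J. Grand-Clément, J. Kwon and F. Orabona. Conic-lifting for learning-rate-free convex optimization. arXiv:2610.39531, 2026.
- M. Ivgi, O. Hinder and Y. Carmon. DoG is SGD's best friend. *ICML*, 2023.
- A. Khaled and C. Jin. Tuning-free stochastic optimization. *ICML*, 2024.
- P. Klein and N. Young. On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms. *SIAM Journal on Computing*, 2015.
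- H. B. McMahan and J. Abernethy. Minimax optimal algorithms for unconstrained linear optimization. *NeurIPS*, 2013.
- H. B. McMahan and F. Orabona. Unconstrained online linear learning in Hilbert spaces. *COLT*, 2014.
- K. Mishchenko and A. Defazio. Prodigy: An expeditiously adaptive parameter-free learner. arXiv:2306.06101, 2023.
- A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- F. Orabona and T. Tommasi. Training deep networks without learning rates through coin betting. *NeurIPS*, 2017.
- M. Streeter and H. B. McMahan. No-regret algorithms for unconstrained online convex optimization. *NeurIPS*, 2012.
- Z. Zhang, A. Cutkosky and I. Paschalidis. PDE-based optimal strategy for unconstrained online learning. *ICML*, 2022.

## A Analysis of the Random Construction

All statements are invariant under rescaling $f$, so we normalize $G$ as convenient.

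### A.1 Useful propositions

**Proposition 1.** Let $Y_1,\dots,Y_M$ be independent and centered, with $|Y_i|\le2BR$ and $\mathbb EY_i^2\le BR^2$. For $0<\epsilon\le R$,
$$\mathbb P\Big(\sum_iY_i\le-M\epsilon\Big)\le\exp\Big(-\frac{M\epsilon^2}{4BR^2}\Big).$$

*Proof.* Put $\theta=\epsilon/(2BR^2)$, so that $|\theta Y_i|\le1$. Since $e^y\le1+y+y^2$ on $[-1,1]$, we have $\mathbb Ee^{-\theta Y_i}\le e^{\theta^2BR^2}$. Markov's inequality bounds the probability by $e^{M(\theta^2BR^2-\theta\epsilon)}$, which is the stated quantity. ∎

**Proposition 2.** Let $\xi_1,\dots,\xi_N$ be independent uniform signs. Suppose $\rho\ge1$, $0<\mu\le1$ and $(N-1)\mu^2\le\ln(2\rho)$. There is a symmetric function $\phi$ of the signs with
$$0\le\phi\le\rho,\qquad\mathbb E\phi\le1,\qquad-\mathbb E[\xi_1\phi]\ge\mu/9.$$

*Proof.* Take $L=\prod_{k=1}^N(1-\mu\xi_k)$ and $\phi=\rho L/(\rho+L)$. The first two claims follow from $L\ge0$ and $\mathbb EL=1$.

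Let $K=\prod_{k=2}^N(1-\mu\xi_k)$. Then $\mathbb EK=1$ and $\mathbb EK^2=(1+\mu^2)^{N-1}\le2\rho$. Averaging over $\xi_1$ gives
$$-\mathbb E[\xi_1\phi]=\mathbb E\frac{\mu\rho^2K}{(\rho+K)^2-\mu^2K^2}\ge\mu\,\mathbb E\frac{K}{(1+K/\rho)^2}\ge\frac{\mu}{(1+\mathbb EK^2/\rho)^2}\ge\frac\mu9.$$
The middle inequality is Jensen's inequality under the probability measure with density $K$. ∎

### A.2 Proof of Lemma 1

We have $\Delta\le R\,\mathbb E|\xi_k^j|<2R$, so $\epsilon<R$. Each summand of $h_k$ has successive slopes $-|\xi_k^j|$, $\xi_k^j$ and $|\xi_k^j|$. It is therefore convex and $|\xi_k^j|$-Lipschitz. The second term in (2) has slopes of size $\epsilon/(2R)<1\le|\xi_k^j|$. This verifies Assumption 1. That term also shows that $u$ is the unique minimizer, with $f_*=h(u)$.

When $f(x)=h(x)$, the oracle takes the first $k$ with $h_k(x)=h(x)$ and returns the right derivatives of the summands of $h_k$. Elsewhere it returns any subgradient.

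Condition on the algorithm's random bits, and extend it arbitrarily to inconsistent transcripts. Consider a word $w=(k_1,\dots,k_t)\in\{1,\dots,N\}^t$ with $0\le t\le n$. Let $x_w$ be the next point the algorithm produces if its $i$-th query is answered with the value and right derivatives of $h_{k_i}$, for each $i\le t$. For $t=n$, this point is the output.

For a fixed $w$, the point $x_w$ depends only on the rows named in $w$. Fix a set $T_w$ of $N-n$ other rows. Conditionally on the named rows, Proposition 1 gives
$$\mathbb P\Big(\sum_{k\in T_w}\sum_j\xi_k^j[x_w^j]\le-(N-n)p\epsilon\Big)\le e^{-(N-n)\ell}.$$
There are at most $N^{n+1}$ words. Write $r(x)=\sum_j(|x^j|-R)_+$. Outside an event of probability $N^{n+1}e^{-(N-n)\ell}$, we therefore have
$$h(x_w)\ge-p\epsilon+r(x_w)\qquad\text{for every }w.\tag{6}$$

Next, $h_k(u)=\sum_j\xi_k^ju^j$. Apply Proposition 1 to the variables $-(\xi_k^ju^j+\Delta)$, which are independent over $j$, and take a union bound over $k$. Outside an event of probability $Ne^{-\ell}$,
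$$h(u)\le-p\Delta+p\epsilon.\tag{7}$$

Assume (6) and (7). Since $\|x-u\|_1\le2Rp+r(x)$ and $\Delta>3\epsilon$, every word satisfies
$$h(u)+\frac\epsilon{2R}\|x_w-u\|_1\le-p\Delta+2p\epsilon+r(x_w)<h(x_w).$$
So at each $x_w$, the true oracle answers with one of the $h_k$. By induction, every point of the true run is some $x_w$, including the output. Subtracting (7) from (6) finishes the proof. ∎

### A.3 Proof of Theorem 1

Let $N=n+1$. Since $\psi$ is finite somewhere, $\psi^*>-\infty$.

*Sufficiency.* By (3), both $\psi^*(1)$ and $\psi^*(-1)$ are finite. Thus $V_k$ is finite and convex on $[-k,k]$. Also, $V_{k-1}(s)$ is the average of $V_k(s-1)$ and $V_k(s+1)$.

Fix a coordinate and drop its index. Let $z_k\in[-1,1]$ be its normalized gradient, where for $k=N$ we use any subgradient at $x_N$. Convexity gives
$$V_k(s_{k-1}+z_k)\le\frac{1+z_k}2V_k(s_{k-1}+1)+\frac{1-z_k}2V_k(s_{k-1}-1)=V_{k-1}(s_{k-1})-z_kx_k.$$
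Summing over $k$ and using $V_0(0)\le0$, we get for every $u$
$$\sum_{k=1}^Nz_kx_k\le-N\psi^*(-s_N/N)\le s_Nu+N\psi(u).$$
Multiply by $G_j/N$ and add over the coordinates. Then
$$f(\hat x)-f(u)\le\frac1N\sum_{k=1}^N\langle g_k,x_k-u\rangle\le\sum_jG_j\psi(u^j).$$

*Necessity.* Suppose (3) fails. Since $Z$ takes finitely many values, there is a real function $v$ on those values with $\psi(v(Z))$ finite and
$$4\gamma:=\mathbb E\big[Zv(Z)-\psi(v(Z))\big]>0.\tag{8}$$
Use Lemma 1 with $B=1$, $R=\max|v|$ and $\phi(\xi)=v\big(-\frac1N\sum_k\xi_k\big)$. Averaging the definition of $\Delta$ over $k$ gives
$$\Delta=\mathbb E[Zv(Z)]=4\gamma+\mathbb E\psi(v(Z))\ge4\gamma.$$
We may therefore take $\epsilon=\gamma$. With probability tending to one, the error is at least $p(\Delta-2\gamma)$. By the law of large numbers, also with probability tending to one, $\sum_j\psi(u^j)\le p(\Delta-3\gamma)$. This proves the last claim of the theorem.

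The error is nonnegative, so its expectation is at least $p(\Delta-2\gamma-o(1))$. Achievability would bound it by $\mathbb E\sum_j\psi(u^j)=p(\Delta-4\gamma)$, which is a contradiction. ∎

### A.4 Proof of Corollary 1

Consider the profile equal to $c(|u|+d_0)$ on $[-D,D]$ and to $+\infty$ elsewhere. Its conjugate is $D(|z|-c)_+-cd_0$, so (3) reads $\rho\,\mathbb E(|Z|-c)_+\le c$. The left side is continuous and nonincreasing in $c$, positive at $0$, and zero at $1$. This proves (4) and $c_n(\rho)<1$.

Let $N=n+1$. By Hoeffding's inequality,
$$\mathbb E(|Z|-c)_+\le\int_c^\infty2e^{-Nt^2/2}\,dt\le\frac2{Nc}e^{-Nc^2/2}.$$
At $c=\sqrt{2\ln(2\rho)/N}$, this gives $\rho\,\mathbb E(|Z|-c)_+\le1/(Nc)\le c$, which proves the upper bound.

Now let $c=c_n(\rho)$. Take $\phi$ from Proposition 2 with $\mu=\min\{1,\sqrt{\ln(2\rho)/n}\}$, and let $Z$ be the mean of the same signs. Pointwise, $-Z\phi\le c\phi+\rho(|Z|-c)_+$. Taking expectations gives $\mu/9\le2c$. Since $\mathbb P(|Z|=1)=2^{-n}$, equation (4) also gives $c\ge\rho2^{-n}(1-c)$. These are the two lower bounds.

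For the asymptotics we use the moderate deviation theorem (Dembo and Zeitouni, 1998, Theorem 3.7.1): if $t\to0$ and $Nt^2\to\infty$, then $\ln\mathbb P(Z\ge t)\sim-Nt^2/2$. Fix $\eta\in(0,1)$ and put $c=(1-\eta)\sqrt{2\ln\rho/N}$. Then
$$\rho\,\mathbb E(|Z|-c)_+\ge\rho\,\eta c\,\mathbb P\big(Z\ge(1+\eta)c\big)=\eta c\,\rho^{1-(1-\eta^2)^2+o(1)}.$$
This eventually exceeds $c$, so $c_n(\rho)>c$. Letting $\eta\to0$ matches the upper bound. ∎

We also verify the profile (5). Scale so that $d_0=1$, and put $Y=\sqrt N|Z|$. For $t\ge0$, the expression $t\big(Y-2\sqrt{\ln(e+t)}\big)$ is positive only if $t\le e^{Y^2/4}$. Hence $\sqrt N\psi^*(Z)\le Ye^{Y^2/4}-2$. The even moments of $Y$ are at most those of a standard Gaussian, so
$$\mathbb E\,Ye^{Y^2/4}\le\big(\mathbb Ee^{Y^2/4}\cdot\mathbb EY^2e^{Y^2/4}\big)^{1/2}\le\big(\sqrt2\cdot2\sqrt2\big)^{1/2}=2.$$
Thus (3) holds.

### A.5 Proofs of Theorems 2 and 3

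In both proofs we take $d_0=1$, $N=2n$ and $C=10^5$. We will have $\ell\ge4\ln(2n/\delta)$, and hence $3N^2e^{-\ell}\le\delta$. Since $N^{n+1}\le N^{2n}$, the failure probability in Lemma 1 is then at most $2N^2e^{-\ell}$.

*Theorem 2.* Take $B=1$, $R=\rho$ and $\mu=\min\{1,\sqrt{\ln(2\rho)/(2n)}\}$, with $\phi$ from Proposition 2. Then $\Delta\ge\mu/9$, and we set $\epsilon=\mu/36$. Because $\mu^2\ge1/(3n)$, we have $\ell\ge p/(15552\rho^2n)$, which is large enough. Lemma 1 gives an error of at least $p\mu/18$.

Proposition 1, applied to $\mathbb E\phi-u^j$, shows that $\sum_j(u^j+1)\le(2+\epsilon)p\le2.1p$ except with probability $e^{-\ell}$. The theorem follows from $18\cdot2.1\cdot\sqrt2<60$. ∎

*Theorem 3.* Take $B=N-1$ and $R=N$. Let $\phi=R$ if all entries of the column are $-1$, and $\phi=0$ otherwise. Then $\Delta=R(1-1/N)^N\ge R/4$. With $\epsilon=R/16$ we have $\ell\ge p/(2048n)$, which is large enough. Lemma 1 gives an error of at least $pR/8$.

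A coordinate with $u^j=R$ has $G_j\le1$. Every other coordinate has $D_j=0$ and $G_j\le B$. Therefore $\sum_jG_j(D_j+1)\le p(R+1)\le2pR$. ∎

## B Blocks and Local Rules

We use the following observation twice. Suppose a convex function $h$ is nonnegative at the queries and at the output, and $h(u)<0$. For small enough $\kappa>0$, the function
$$f(x)=\max\Big\{h(x),\ h(u)+\kappa\sum_j\|x^j-u^j\|\Big\}\tag{9}$$
agrees with $h$ near those points and obeys the same positive Lipschitz bounds. Its unique minimizer is $u$, and the error of the output is at least $-h(u)$.

### B.1 Proof of Theorem 4

Let $N=n+1$, and let $\mathcal B$ be the dual unit ball.

*Step 1: a dichotomy.* Define
$$V_N(s)=\sup_u\big(-\langle s,u\rangle-2N\psi(u)\big),\qquad V_{k-1}(s)=\sup_\zeta\mathbb EV_k(s+\zeta),$$
where $\zeta$ ranges over centered, finitely supported random vectors in $\mathcal B$. All these values exceed $-\infty$.

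The number $V_{k-1}(s)$ is the value at $0$ of the concave envelope of $g\mapsto V_k(s+g)$ on $\mathcal B$. If it is finite, the envelope is finite on all of $\mathcal B$, by concavity and the symmetry of $\mathcal B$. The envelope then has a supergradient $-x$ at the interior point $0$, so
$$V_k(s+g)\le V_{k-1}(s)-\langle g,x\rangle\qquad\text{for all }g\in\mathcal B.$$
If $V_0(0)\le0$, playing these points and telescoping as in A.3 gives the required online algorithm.

Suppose instead that $V_0(0)>0$. Unrolling the recursion gives a finitely supported martingale difference sequence $\zeta_1,\dots,\zeta_N\in\mathcal B$ and a function $v$ of this sequence with
$$-\mathbb E\Big\langle\sum_i\zeta_i,v\Big\rangle>2N\,\mathbb E\psi(v).$$
We show that $\psi$ is then not achievable.

*Step 2: equalizing the rounds.* Let $T$ be independent of the $\zeta_i$ and uniform on $\{1-N,\dots,N-1\}$. For $1\le k\le N$, put $\xi_k=\zeta_{k+T}$, where out-of-range terms are zero. Conditioning on $T$ shows that $(\xi_k)$ is again a martingale difference sequence. For each $k$, the index $k+T$ equals each of $1,\dots,N$ with probability $1/(2N-1)$. Hence
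$$-\mathbb E\langle\xi_k,v\rangle=\frac{-\mathbb E\langle\sum_i\zeta_i,v\rangle}{2N-1}=:\Delta>\mathbb E\psi(v)\qquad\text{for every }k.$$

*Step 3: a resisting oracle.* Represent the law of $(\xi_1,\dots,\xi_N,v)$ by a finite tree of depth $N+1$. Let $K$ be $N$ plus the number of its nodes. Initially, all $m$ blocks are *active* and sit at the root.

Suppose the algorithm has just produced $x_k$, where $x_N$ denotes the output. Assign to each active block $j$ a probability vector $\lambda_j$ on the children of its node. Let $a_k^j$ be the mean of $\xi_k$ under $\lambda_j$, and let $a_k^j=0$ for inactive blocks. We impose two sets of linear conditions:

- Each child receives total mass equal to its conditional probability times the number of active blocks at its parent.
- $\langle a_k,x_i\rangle=0$ for all $i\le k$.

The conditional probabilities themselves satisfy both, since they give $a_k=0$. Choose a vertex of the feasible polytope. There is one normalization equation per active block and at most $K$ other equations. So at most $K$ of the vectors $\lambda_j$ have more than one nonzero entry. Make those blocks inactive, and move each remaining active block to its selected child.

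For $k\le n$, answer the query with the value and gradient of the first maximal piece of $\max_{i\le k}\langle a_i,\cdot\rangle$. All later pieces vanish at $x_k$, so the answers are valid for $h=\max_{i\le N}\langle a_i,\cdot\rangle$. Moreover, $h(x_k)\ge\langle a_k,x_k\rangle=0$ for every $k\le N$.

Finally, move the active blocks to the leaves in the same way, using only the first condition. Let $u^j$ be the value of $v$ at the leaf of block $j$. Give the inactive blocks any one fixed value of $v$. At most $(N+1)K$ blocks are inactive. By induction on the depth, each node $\nu$ receives $m\,\mathbb P(\nu)+\mathcal O(1)$ blocks, with constants independent of $m$ and of the algorithm. Thus
$$h(u)=-m\Delta+\mathcal O(1),\qquad\sum_j\psi(u^j)=m\,\mathbb E\psi(v)+\mathcal O(1).$$
For large $m$, the function (9) violates the guarantee. ∎

### B.2 Proof of Theorem 5

Write $\langle a,x\rangle_G=\sum_jG_ja^jx^j$. When the oracle returns the gradient of this linear function, agent $j$ sees the normalized value $a^j$.

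*Part (a).* Let $N=n+1$. Start with one agent for each $\omega\in\{\pm1\}^N$, with $G_\omega=2^{-N}$. Put $a_k^\omega=\omega_k$ and $h=\max_k\langle a_k,\cdot\rangle_G$. The oracle returns the first maximal piece.

Suppose the answers before round $l$ use only pieces with index below $l$. Then $x_l^\omega$ depends only on $\omega_1,\dots,\omega_{l-1}$, so $\langle a_k,x_l\rangle_G=0$ for all $k\ge l$. The first maximal piece at $x_l$ therefore has index at most $l$. By induction, $h(x_l)\ge0$ for all $l\le N$.

Take $v$, $\gamma$ and $\Delta$ as in A.3, and let $u^\omega=v\big(-\frac1N\sum_k\omega_k\big)$. Then $\langle a_k,u\rangle_G=-\Delta$ for all $k$, and $\sum_\omega G_\omega\psi(u^\omega)=\Delta-4\gamma$.

Now freeze the points $x_l$. These $N+1$ quantities and the $N^2$ quantities $\langle a_k,x_l\rangle_G$ are linear in the weights $G_\omega$. By Carathéodory's theorem for cones, there are nonnegative weights that preserve all of them and have at most $N^2+N+1\le(n+2)^2$ nonzero entries. Keep only those agents. By induction on $l$, the oracle selects the same pieces and the remaining agents play the same points. The function (9) then has error at least $\Delta>\Delta-4\gamma$.

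*Part (b).* Let $\beta=(1-\mu)/(1+\mu)$. Give the agents the bounds $G_j=(1-\beta)\beta^{j-1}$ for $j\le n$ and $G_{n+1}=\beta^n$. Then $\sum_{j\ge k}G_j=\beta^{k-1}$.

Start from $f_0(x)=\mu\sum_jG_j|x^j|$. We construct answers $a_k\in[-1,1]^{n+1}$ with $a_k^j=g_k$ for all $j>k$, and set $f_k=\max\{f_{k-1},\langle a_k,\cdot\rangle_G\}$.

Before round $k$, all agents $j\ge k$ have seen the same history. So each of $x_1,\dots,x_k$ is constant on those agents. Choose $b$ such that $\langle b,\cdot\rangle_G\le f_{k-1}$, with equality at $x_k$. We can take $b$ to be either an earlier $a_i$ or $\mu\operatorname{sign}(x_k)$. In both cases, $b^j$ has a common value $\bar b\in[-\mu,\mu]$ for $j\ge k$. Define
$$a_k^j=\begin{cases}b^j,&j<k,\\(\bar b-\beta g_k)/(1-\beta),&j=k,\\g_k,&j>k.\end{cases}$$
We have $|a_k^k|\le\mu(1+\beta)/(1-\beta)=1$. We also have $\sum_{j\ge k}G_ja_k^j=\beta^{k-1}\bar b$, so $\langle a_k,x_i\rangle_G=\langle b,x_i\rangle_G$ for every $i\le k$. The new piece is therefore maximal at $x_k$ and does not change the function at any point queried so far.

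It follows that all answers are subgradients of $f=f_n$. This function is minimized at the origin with value $0$, and agent $n+1$ has seen exactly $g_1,\dots,g_n$. Safety now gives
$$\mu\beta^n\,|A_{n+1}(g_1,\dots,g_n)|\le f_0(\hat x)\le f(\hat x)\le d_0.\qquad∎$$
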